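\documentclass[envcountsame]{llncs}
\usepackage{hyperref}
\usepackage{amsmath, amssymb}

\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\bs{1}}

\title{The Optimal Incentive Ratio of Fair and Efficient Mechanisms in Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A buyer in a Fisher market can nearly double her payoff by reporting a false utility function. We ask whether another way of dividing the goods is less manipulable. Consider $m$ buyers with equal money, homogeneous concave utilities and sufficiently many goods. We show that {\em every} Pareto optimal mechanism which is proportional, or envy-free, or symmetric in the names of buyers and goods, has incentive ratio at least $2-2/m$. The market equilibrium has all these properties and ratio $2-1/m$, so it is optimal up to an additive $1/m$. For the first two fairness notions, $m$ goods and a mix of linear and Leontief utilities suffice. For proportional mechanisms with arbitrary endowments, the bound is $2-4\sqrt{\mu}$, where $\mu$ is the largest share of the money. When all utilities are linear and money is equal, we prove a lower bound of $2m/(m+1)$ for Pareto optimal mechanisms that are both proportional and symmetric, and of $\frac{1+\sqrt5}{2}-\frac1m$ for those that are just proportional. For two such buyers the optimal ratio is exactly $4/3$.
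\end{abstract}

\section{Introduction}\label{intro}
The Fisher market is a standard way to divide goods among agents who have claims on them. Each agent receives money in proportion to her claim, and prices are set so that the market clears. The resulting allocation is Pareto optimal and fair. However, it depends on the utility functions of the agents, and these have to be reported.

Adsul, Babu, Garg, Mehta and Sohoni \cite{adsul} observed that a buyer may profit from a false report, and studied the game that results. They closed with two questions: can some mechanism make the buyers reveal their utilities, and how would such a mechanism relate to the market? Subsequent work measured the profit by the {\em incentive ratio}, the largest factor by which one buyer can raise her true payoff by misreporting. For the market equilibrium this factor is $2$ in the worst case, for linear as well as Leontief utilities \cite{cdz,cdzz}.

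This leaves open whether the factor $2$ is a defect of the market. Classical theorems show that fair and efficient mechanisms cannot be exactly truthful \cite{hurwicz,serizawa}, but they do not exclude an incentive ratio of, say, $1.01$. The following example indicates that much more is unavoidable.

\begin{example}\label{eg1}
Consider $4$ buyers with equal money, and one unit each of $4$ goods. Buyer $i$ needs the three goods other than good $i$ in equal amounts, {\it i.e.}, $u_i(x)=\min_{j\ne i}x_j$. Three buyers need good $4$. Hence under any mechanism one of them, say buyer $1$, gets a payoff of at most $\frac13$.

Now let buyer $1$ report a linear utility with weight $1$ on good $1$ and a tiny weight on the other goods. A fair mechanism must give every buyer about $\frac14$ of good $1$. The other three buyers can then use only about $\frac14$ of each good that they need. About half of each of the goods $2$, $3$ and $4$ is left over, and an efficient mechanism must give it to buyer $1$. Her true payoff rises to about $\frac12$.
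\end{example}

The argument uses nothing about the mechanism except fairness and efficiency. What is the smallest incentive ratio that such a mechanism can have? Does it depend on the meaning of fairness? We show that for homogeneous concave utilities the answer tends to $2$ as the number of buyers grows, under each of three standard meanings. In this sense the market is itself the best answer to the questions of \cite{adsul}.

\medskip
\noindent{\bf Related work.}
Hurwicz \cite{hurwicz} proved that truthfulness, Pareto optimality and individual rationality are incompatible for two agents, and Serizawa \cite{serizawa} extended this to any number of agents. Schummer \cite{schummer} and Cho and Thomson \cite{cho} proved impossibility theorems for linear utilities. All of these concern exact truthfulness. Truthful mechanisms do exist if goods may be discarded \cite{cgg}, or if all utilities are Leontief \cite{drf,pps}.

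Chen, Deng and Zhang \cite{cdz} introduced the incentive ratio. The bound $2$ for the market equilibrium is known for Leontief \cite{cdz}, linear \cite{cdzz} and weak gross substitute utilities \cite{cdtz}, and for cake cutting \cite{bei}. The matching examples in these papers apply to that one mechanism. Zivan et al.\ \cite{zivan} looked for envy-free and Pareto optimal rules with reduced incentives to lie. Closest to our question, Bei, Tao, Wu and Yang \cite{bei} study the best incentive ratio of envy-free cake cutting. They achieve $4/3$ for two agents, and prove that the ratio is linear in the number of agents if pieces must be connected. We know of no earlier lower bound approaching $2$ for all fair and efficient mechanisms for divisible goods.

The deviations in Sections \ref{prop} and \ref{lin} come from the symmetric Nash equilibria of \cite{adsul}, in which a buyer reports a price vector as her utility. Linear reports play a similar role in \cite{hurwicz,sobel}. The welfare at equilibria of the Fisher market game is a separate question, studied in \cite{bgm}.

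\medskip
\noindent{\bf Our contributions.}
Section \ref{model} defines the fairness notions. It also gives a short proof that the market equilibrium has incentive ratio $2-1/m$ for $m$ buyers with equal money and any homogeneous concave utilities. Our main results, in Section \ref{gen}, are lower bounds for all Pareto optimal mechanisms:
\begin{itemize}
\item With equal money, a proportional or envy-free mechanism has ratio at least $2-2/m$. This needs only $m$ goods, and that both linear and Leontief utilities are allowed. The bound degrades continuously if Pareto optimality is only approximate.
\item In the same setting with arbitrary endowments, a proportional mechanism has ratio at least $2-4\sqrt\mu$, where $\mu$ is the largest share of the money.
\item With equal money, a mechanism that merely ignores the names of the buyers and the goods has ratio at least $2-2/m$. Here no buyer is promised any minimum payoff. The construction uses piecewise linear homogeneous concave utilities and $2^{m-1}(m+1)!$ goods.
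\end{itemize}
In Section \ref{lin}, all true and reported utilities are linear, money is equal, and there are at least $m+1$ goods. For Pareto optimal and proportional mechanisms we show:
\begin{itemize}
\item If the mechanism is symmetric, its ratio is at least $2m/(m+1)$. Thus the market is again asymptotically optimal.
\item Without symmetry, the ratio is at least $\frac{1+\sqrt5}{2}-\frac1m$. We do not know whether $2$ can be beaten in this case.
\item For two buyers the optimal ratio is exactly $4/3$, while the market has $3/2$.
\end{itemize}
We conclude in Section \ref{con} with the questions that remain.

\section{Mechanisms and the Incentive Ratio}\label{model}
Let $\mathcal B$ be a set of $m\ge2$ buyers and $\mathcal G$ a set of $n$ divisible goods, each in unit supply. Buyer $i$ has publicly known money $m_i>0$, where $\sum_i m_i=1$. An {\em allocation} $X=[x_{ij}]$ is non-negative and satisfies $\sum_i x_{ij}\le1$ for every good $j$. We write $x_i$ for the bundle of buyer $i$, and $\one$ for the whole supply.

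A {\em utility function} $u:\mathbb R^n_+\to\mathbb R_+$ is continuous, non-decreasing and concave, with $u(0)=0$ and $u(\one)>0$. It is {\em homogeneous} if $u(cx)=c\,u(x)$ for all $c\ge0$. A {\em mechanism} $f$ on a set $\mathbb D$ of utility functions maps every profile $U=(u_1,\dots,u_m)\in\mathbb D^m$ to an allocation $f(U)$. The {\em payoff} of buyer $i$ at $U$ is $u_i(f_i(U))$. We assume nothing about the continuity or the running time of $f$. When a construction uses fewer than $n$ goods, the remaining goods are worthless to everyone and we ignore them.

\begin{definition}
The {\bf\em incentive ratio} of $f$ is the least $R\ge1$ such that
\[
u_i\bigl(f_i(s,U_{-i})\bigr)\ \le\ R\cdot u_i\bigl(f_i(U)\bigr),\qquad \forall U\in\mathbb D^m,\ \forall i\in\mathcal B,\ \forall s\in\mathbb D.
\]
It is infinite if there is no such $R$.
\end{definition}

A mechanism has one of the following properties if its allocation has that property at every profile, w.r.t.\ the reported utilities.
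\begin{itemize}
\item {\bf Pareto optimal:} No allocation is at least as good for every buyer and better for some buyer.
\item {\bf $\delta$-efficient}, for $\delta\ge0${\bf:} No allocation gives every buyer more than $1+\delta$ times her payoff. Pareto optimality implies $0$-efficiency.
\item {\bf Proportional:} $u_i(x_i)\ge m_i\,u_i(\one)$ for all $i$.
\item {\bf Envy-free}, for equal money{\bf:} $u_i(x_i)\ge u_i(x_k)$ for all $i,k$.
\end{itemize}

For a permutation $\tau$ of the goods, let $\tau x$ be the bundle with $(\tau x)_{\tau(j)}=x_j$.

\begin{definition}
Suppose money is equal. Buyers $i$ and $k$ are {\bf\em interchangeable} in a profile if there are permutations $\pi$ of $\mathcal B$ and $\tau$ of $\mathcal G$ such that $\pi(i)=k$, and $u_{\pi(h)}(\tau x)=u_h(x)$ for all buyers $h$ and bundles $x$. A mechanism is {\bf\em symmetric} if interchangeable buyers always get equal payoffs.
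\end{definition}

Any mechanism whose payoffs do not depend on the names of the buyers and the goods is symmetric. Symmetry is stronger than equal treatment of equals, which is the case where $\tau$ is the identity.

The {\em Fisher mechanism} returns an allocation maximizing $\sum_k m_k\log u_k(x_k)$, with ties broken arbitrarily. It is Pareto optimal. Its payoffs are positive, and they are unique because the logarithm is strictly concave. Hence it is symmetric when money is equal. For homogeneous utilities, the maximizers are market equilibrium allocations \cite{eisenberg}, so with equal money it is also envy-free.

The constant $2$ in the next theorem is known for the classes of utilities listed in Section \ref{intro}. We give a proof since we need the whole domain and the dependence on $m_i$.

\begin{theorem}\label{upper}
The Fisher mechanism is proportional, and no report multiplies the true payoff of buyer $i$ by more than $2-m_i$.
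\end{theorem}
\begin{proof}
Let $X$ be the allocation at a profile, with payoffs $V_k$, and let $Y$ be any allocation. By concavity, $(1-\lambda)X+\lambda Y$ gives buyer $k$ at least $(1-\lambda)V_k+\lambda u_k(y_k)$. Since $X$ is optimal, differentiating at $\lambda=0$ yields
\begin{equation}\label{foc}
\sum_k m_k\,\frac{u_k(y_k)}{V_k}\ \le\ 1.
\end{equation}
Taking $y_i=\one$ proves proportionality.

Suppose buyer $i$ changes her report, and the allocation becomes $X'$. Let $V'_k=u_k(x'_k)$ for $k\ne i$, and let $\rho=u_i(x'_i)/V_i$. Apply (\ref{foc}) at the true profile with $Y=X'$, and at the new profile with $Y=X$. This gives
\[
\sum_{k\ne i}m_k\frac{V'_k}{V_k}\le1-m_i\rho,\qquad\qquad \sum_{k\ne i}m_k\frac{V_k}{V'_k}\le1.
\]
By the Cauchy--Schwarz inequality, the product of the two sums is at least $(1-m_i)^2$. Hence $(1-m_i)^2\le1-m_i\rho$, {\it i.e.}, $\rho\le2-m_i$.\qed
\end{proof}

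The following standard example (cf.\ \cite{bgm,cdzz}) shows that the bound is tight.

\begin{example}\label{eg2}
There are two goods. Buyer $i$ has utility $(1-m_i)x_1+m_ix_2$, and the others want only good $1$. She receives good $2$, and her payoff is $m_i$. If she reports $(1-\epsilon)x_1+\epsilon x_2$ for a small $\epsilon>0$, she keeps good $2$ and also receives $\frac{m_i-\epsilon}{1-\epsilon}$ of good $1$. Her true payoff tends to $m_i(2-m_i)$ as $\epsilon\to0$.
\end{example}

\section{General Markets: Matching Lower Bounds}\label{gen}
In this section we show that the market is nearly optimal under each fairness notion separately. Throughout the rest of the paper, $R$ is the incentive ratio of the mechanism under discussion. In proving lower bounds we may assume that it is finite.

\subsection{Proportional and Envy-Free Mechanisms}\label{prop}
We generalize Example \ref{eg1}. Fix a set $T$ of $t\ge2$ buyers, and let $\sigma=\min_{i\in T}m_i$. Take one good for each member of $T$, and give it the same name. The true utilities, and the false reports that we use, are
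\[
u_k(x)=\min_{j\in T\setminus\{k\}}x_j\quad(k\in\mathcal B),\qquad\qquad s_i(x)=x_i+\epsilon\sum_{j\in T\setminus\{i\}}x_j\quad(i\in T).
\]
Note that a buyer outside $T$ needs all $t$ goods.

\begin{lemma}\label{dev}
Let $0<\epsilon<\sigma/2$, and let $f$ be $\delta$-efficient with $2\delta\le\epsilon^2$. Suppose that
\begin{itemize}
\item[(a)] $f$ is proportional, or
\item[(b)] money is equal, $T=\mathcal B$, and $f$ is envy-free.
\end{itemize}
If buyer $i\in T$ reports $s_i$ and the others are truthful, then her true payoff is at least $m_i+\sigma-4\epsilon$.
\end{lemma}
\begin{proof}
Let $X$ be the allocation, and let $W_k=u_k(x_k)$ for $k\ne i$. Write $c=s_i(\one)$. Since $\epsilon<1/t$, we have $1\le c\le2$.

Buyer $k\ne i$ holds at least $W_k$ of each good that she needs. Let $r$ be what remains of the supply when just these amounts are removed. With $y=1-\sum_{k\ne i}W_k$, we have
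\[
r_i=y,\qquad r_j=y+W_j\quad(j\in T\setminus\{i\}),\qquad 0\le x_{ij}\le r_j\quad(j\in T).
\]
In particular $y\ge0$, and $s_i(x_i)\le s_i(r)\le cy+\epsilon$.

We first show that
\begin{equation}\label{ybound}
y\ \ge\ m_i-\epsilon.
\end{equation}
In case (a), this follows from $cm_i\le s_i(x_i)\le cy+\epsilon$. In case (b), buyer $i$ does not envy buyer $k$, so $cy+\epsilon\ge s_i(x_k)\ge(c-\epsilon)W_k$. Summing over $k\ne i$ gives
\[
(m-1)(cy+\epsilon)\ \ge\ (c-\epsilon)(1-y)\ \ge\ c(1-y)-\epsilon.
\]
Thus $mcy\ge c-m\epsilon$, which implies (\ref{ybound}).

Next we show that buyer $i$ receives almost all of $r$. For a small $\gamma>0$, give each $k\ne i$ the amount $(1+\delta)W_k+\gamma$ of every good that she needs, and give the rest to buyer $i$. The rest contains at least $(1+\delta)r_j-\delta-m\gamma$ of good $j$. This is positive for small $\gamma$, because $r_j\ge y>\epsilon>\delta$. Every buyer other than $i$ now gets more than $1+\delta$ times her payoff, so buyer $i$ does not. Letting $\gamma\to0$, we obtain
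\[
(1+\delta)s_i(r)-\delta c\ \le\ (1+\delta)s_i(x_i).
\]
Hence $s_i(r-x_i)\le\delta c\le\epsilon^2$. The vector $r-x_i$ is non-negative and each coefficient of $s_i$ is at least $\epsilon$. Therefore
\begin{equation}\label{left}
x_{ij}\ \ge\ r_j-\epsilon,\qquad\forall j\in T.
\end{equation}

Finally, $W_j\ge\sigma-2\epsilon$ for all $j\in T\setminus\{i\}$. In case (a), this holds since $W_j\ge m_j$. In case (b), buyer $j$ does not envy buyer $i$, so (\ref{left}) and (\ref{ybound}) give $W_j\ge u_j(x_i)\ge y-\epsilon\ge\sigma-2\epsilon$. We conclude that
\[
x_{ij}\ \ge\ y+W_j-\epsilon\ \ge\ m_i+\sigma-4\epsilon,\qquad\forall j\in T\setminus\{i\},
\]
which is the required bound on $u_i(x_i)$.\qed
\end{proof}

\begin{theorem}\label{fair}
Let $n\ge m$, and let $\mathbb D$ contain the linear and the Leontief utilities.
\begin{itemize}
\item[(i)] If money is equal, then every $\delta$-efficient mechanism that is proportional or envy-free has $R\ge2-\frac2m-6m\sqrt\delta$. In particular, $R\ge2-\frac2m$ if it is Pareto optimal.
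\item[(ii)] For arbitrary endowments, every $0$-efficient and proportional mechanism has $R\ge2-4\sqrt\mu$, where $\mu=\max_i m_i$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume the hypotheses of Lemma \ref{dev}. Let $V_k$ be the payoffs at the true profile, let $M=\sum_{i\in T}m_i$, and choose $j\in T$ with $m_j=\sigma$. Every buyer except $j$ needs good $j$, so $\sum_{k\ne j}V_k\le1$. Buyers outside $T$ exist only in case (a), and then they have $V_k\ge m_k$. Hence $\sum_{i\in T\setminus\{j\}}V_i\le M$. The lemma gives $RV_i\ge m_i+\sigma-4\epsilon$. Summing this over $i\in T\setminus\{j\}$, we get
\begin{equation}\label{main}
R\ \ge\ 1+\frac{(t-2)\sigma-4t\epsilon}{M}.
\end{equation}

For part (i), the claim is trivial if $\sqrt{2\delta}\ge\frac1{2m}$. Otherwise take $T=\mathcal B$ and let $\epsilon$ decrease to $\sqrt{2\delta}$. Then (\ref{main}) gives $R\ge2-\frac2m-4m\sqrt{2\delta}$.

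For part (ii), the claim is trivial if $\mu\ge\frac1{16}$. Otherwise let $\theta=2\sqrt\mu<\frac12$. Group the buyers according to the interval $\bigl(\mu(1+\theta)^{-l-1},\,\mu(1+\theta)^{-l}\bigr]$, $l=0,1,\dots$, that contains their money. Let $T$ be a group with the most members. Then
\[
1\ \le\ t\mu\sum_{l\ge0}(1+\theta)^{-l}\ \le\ \frac{2t\mu}{\theta}\ =\ t\sqrt\mu.
\]
So $t\ge1/\sqrt\mu>4$, and also $M\le t(1+\theta)\sigma$. Letting $\epsilon\to0$ in (\ref{main}), we get $R\ge1+\frac{1-2/t}{1+\theta}\ge2-\frac2t-\theta\ge2-4\sqrt\mu$.\qed
\end{proof}

\begin{remark}
Let $0<\delta<1$, and consider a mechanism as in part (i) that is defined for markets of all sizes. Taking $m=\lceil\delta^{-1/4}\rceil$ shows that its worst-case ratio is at least $2-14\delta^{1/4}$. Thus a small loss of efficiency buys only a small improvement over $2$.
\end{remark}

The theorem does not depend on the extreme shape of linear and Leontief utilities. Recall that a CES utility has the form $(\sum_j a_jx_j^{\rho})^{1/\rho}$, with $a_j\ge0$, $\rho<1$ and $\rho\ne0$.

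\begin{corollary}\label{ces}
Theorem \ref{fair} also holds when $\mathbb D$ is the set of all CES utilities, where the exponent is part of the report, and when $\mathbb D$ is the set of all strictly increasing homogeneous utilities.
\end{corollary}
\begin{proof}
The proof of the theorem uses finitely many profiles at a time, and these can be approximated within $\mathbb D$ (see Appendix \ref{app}).\qed
\end{proof}

\subsection{Symmetric Mechanisms}\label{symm}
Lemma \ref{dev} relies on a guarantee to the deviating buyer. Symmetry offers none: a symmetric mechanism may penalize a buyer whose report looks different from the others. We therefore need a deviation after which she does not look different. We construct two profiles that differ in one report, and in each of which all buyers are interchangeable. The familiar device of parity keeps the two profiles from being relabelings of each other.

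A {\em type} is a triple $(c,p,b)$, consisting of a {\em color} $c\in\{0,\dots,m\}$, a {\em position} $p\in\{1,\dots,m\}$ and a {\em bit} $b\in\{0,1\}$.

\begin{definition}
A {\bf\em team} is a set of $m$ types with distinct colors and distinct positions. It is {\bf\em even} or {\bf\em odd} according to the sum of its bits. Let $c_B$ be the one color missing from a team $B$. The {\bf\em substitute} for a member $v=(c,p,b)$ of $B$ is the type $v^B=(c_B,p,1-b)$.
\end{definition}

Replacing $v$ by $v^B$ turns $B$ into a team of the opposite parity. No team contains both $v$ and $v^B$, since they have the same position.

The goods are the even teams, and there are $2^{m-1}(m+1)!$ of them. Fix $0<\eta<1/m$, and let $\rho=2-m\eta>1$. Each type $v$ has the following {\em recipes}, which are bundles of goods.
\begin{itemize}
\item The {\em basic recipe} consists of one unit of every good that contains $v$.
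\item For each even team $B$ containing $v$, the {\em $B$-recipe} consists of $1-\eta$ units of good $B$, one unit of every other good that contains $v$, and $\rho$ units of every good that contains $v^B$.
\end{itemize}
Each recipe yields one unit of utility, and recipes may be combined at any non-negative levels. That is, with $A$ ranging over the recipes of $v$,
\[
u_v(x)=\max\Bigl\{\sum_A z_A\ \Big|\ z\ge0,\ \sum_A z_A\,A\le x\Bigr\}.
\]
This is a piecewise linear homogeneous utility function. A team defines a profile once its members are assigned to the buyers.

\begin{lemma}\label{inter}
In the profile of any team, even or odd, every two buyers are interchangeable.
\end{lemma}
\begin{proof}
Let $(c,p,b)$ and $(c',p',b')$ be two members of the team. Define a permutation $g$ of all types as follows. It exchanges the colors $c$ and $c'$, and it exchanges the positions $p$ and $p'$. If $b\ne b'$, it also flips the bit of every type whose position is $p$ or $p'$. Then $g$ exchanges the two chosen members and fixes the other members of the team.

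Every team has exactly one type in each position, so $g$ flips zero or two of its bits. Thus $g$ maps even teams to even teams, {\it i.e.}, it permutes the goods. Moreover $g(v^B)=(gv)^{gB}$ whenever $v\in B$. Hence $g$ maps the recipes of $v$ onto those of $gv$, and $u_{gv}(gx)=u_v(x)$ for all $v$ and $x$.\qed
\end{proof}

\begin{lemma}\label{load}
Let $B$ be an even team. The $B$-recipes of its $m$ members together contain at most $m(1-\eta)$ units of each good.
\end{lemma}
\begin{proof}
They contain exactly $m(1-\eta)$ units of good $B$. Let $C$ be another good. The substitutes $v^B$, $v\in B$, are distinct types of the same color, so $C$ contains at most one of them.

If $C$ contains none, the amount is $|B\cap C|\le m-1<m(1-\eta)$. Suppose $C$ contains $v^B$. Then it does not contain $v$. It cannot contain all of $B\setminus\{v\}$ either, for then it would be odd. So $|B\cap C|\le m-2$, and the amount is at most $m-2+\rho=m(1-\eta)$.\qed
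\end{proof}

\begin{theorem}\label{sym}
Let money be equal and $n\ge2^{m-1}(m+1)!$, and let $\mathbb D$ contain the piecewise linear homogeneous utilities. Every symmetric and $0$-efficient mechanism has $R\ge2-\frac2m$.
\end{theorem}
\begin{proof}
Consider the profile of an even team $B$, and let $\ell=\frac1{m(1-\eta)}$. By Lemma \ref{inter}, all buyers get the same payoff. By Lemma \ref{load}, it is feasible to give each of them $\ell$ times her $B$-recipe. So $0$-efficiency implies that the common payoff is at least $\ell$.

A member of $B$ uses $1-\eta$ units of good $B$ per unit of utility in her $B$-recipe, and one unit in each of her other recipes. The supply of good $B$ is $1=m\ell(1-\eta)$. Hence each member uses only her $B$-recipe, at level exactly $\ell$. Fix $v\in B$. Her bundle contains $\rho\ell$ units of every good that contains $v^B$. Through the basic recipe of $v^B$, this bundle is worth at least $\rho\ell$ to the type $v^B$.

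Now replace $v$ by $v^B$, and regard the resulting odd team as the true profile. By Lemma \ref{inter}, all buyers again get a common payoff $V$. The $m-1$ unchanged buyers each need at least $(1-\eta)V$ of good $B$, so $V\le\frac1{(m-1)(1-\eta)}$. The buyer of type $v^B$ can report $u_v$ and obtain at least $\rho\ell$. Therefore $R\ge\rho\,\frac{m-1}m$, and the theorem follows as $\eta\to0$.\qed
\end{proof}

Theorems \ref{upper}, \ref{fair} and \ref{sym} together give our main conclusion.

\begin{corollary}\label{opt}
Consider $m$ buyers with equal money, all homogeneous concave utilities, and sufficiently many goods. Require Pareto optimality and any one or more of proportionality, envy-freeness and symmetry. Then the optimal incentive ratio lies between $2-\frac2m$ and $2-\frac1m$, and the Fisher mechanism attains $2-\frac1m$.
\end{corollary}

\section{The Linear Markets}\label{lin}
Both constructions above use complementary goods. In this section $\mathbb D$ consists of the linear utilities with non-negative coefficients, as in \cite{adsul}. Money is equal and $n\ge m+1$. On this domain a Pareto optimal and envy-free allocation is proportional, so the lower bounds below also cover envy-free mechanisms.

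We use goods $0,1,\dots,m$ and a parameter $a>0$. The true utility of buyer $k$ is
\[
u_k(x)=x_0+a\,x_k.
\]
Thus good $0$ is common and good $k$ is wanted only by buyer $k$. The payoffs sum to at most $1+ma$, so some buyer gets at most $a+\frac1m$. Given the mechanism and $a$, we number the buyers and their goods so that this is buyer $1$.

Buyer $1$ will claim to care little for her own good, and to care for the goods of the others almost as much as their owners do. For $0<\eta<1$, let
\[
s_1(x)=x_0+\eta x_1+(1-\eta)a\sum_{j=2}^m x_j,
\]
\[
s_k(x)=x_0+a\,x_k+(1-\eta)a\sum_{2\le j\le m,\ j\ne k}x_j\qquad(2\le k\le m).
\]
For $J\subseteq\{2,\dots,m\}$, let $S_J$ be the profile in which each $k\in J\cup\{1\}$ reports $s_k$, and each other buyer $k$ reports $u_k$. The deviation that interests us is $S_\emptyset$. At the other extreme, $J=\{2,\dots,m\}$, all buyers report almost the same price vector, in which good $1$ is free.

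\begin{lemma}\label{exch}
Let $X$ be Pareto optimal at $S_J$.
\begin{itemize}
\item[(i)] Good $0$ is fully allocated, and $x_{11}=1$.
\item[(ii)] If $k\ge2$ and $x_{k0}>0$, then $x_{kk}=1$.
\item[(iii)] If every buyer $k\ge2$ has payoff greater than $a$ w.r.t.\ her report, then $x_{kk}=1$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
If one of these fails, then a transfer, a swap or a cyclic exchange is a Pareto improvement (see Appendix \ref{app}).\qed
\end{proof}

\subsection{Symmetric and Asymmetric Mechanisms}
\begin{theorem}\label{linsym}
Every Pareto optimal, proportional and symmetric mechanism for linear utilities has $R\ge\frac{2m}{m+1}$. For $m=2$ this holds without symmetry.
\end{theorem}
\begin{proof}
Take $a=1$, and let $X$ be the allocation at $S_\emptyset$. Buyers $2,\dots,m$ are interchangeable, so they have a common payoff $V$. For $m=2$ this is trivial.

If $V\le1$, then none of them holds any of good $0$, by Lemma \ref{exch}(ii). Hence $x_{10}=1$. If $V>1$, then buyer $1$ holds none of the goods $2,\dots,m$, by Lemma \ref{exch}(iii). Proportionality then gives $x_{10}+\eta\ge s_1(\one)/m\ge1-\eta$.

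In both cases $x_{11}=1$, so the true payoff of buyer $1$ is at least $2-2\eta$. Her truthful payoff is at most $1+\frac1m$, and the bound follows as $\eta\to0$.\qed
\end{proof}

An asymmetric mechanism has another option at $S_\emptyset$. It may deny good $0$ to a few buyers, and pay buyer $1$ with their goods, which she only pretends to like. These buyers can respond by imitating buyer $1$, and so on. The next proof follows this chain backwards, from the profile in which everybody imitates her.

\begin{theorem}\label{golden}
Every Pareto optimal and proportional mechanism for linear utilities satisfies $R^2\ge(1-\frac1m)R+1$. In particular, $R\ge\frac{1+\sqrt5}2-\frac1m$.
\end{theorem}
\begin{proof}
Let $a^*=1/(mR-m+1)$, so that $1+(m-1)a^*=mRa^*$. Fix $0<a<a^*$. For all small $\eta$,
\[
w:=\frac{1+(m-1)(1-\eta)a}{m}\ >\ Ra.
\]
By proportionality, a buyer $k$ who reports $s_k$ gets at least $w$ w.r.t.\ $s_k$.

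We claim that the allocation at every $S_J$ has $x_{kk}=1$ for all $k$. Suppose the claim holds for all proper supersets of $J$, which is vacuous for $J=\{2,\dots,m\}$. A buyer $k\in J$ has payoff at least $w>a$. Consider a buyer $k\ge2$ outside $J$. If she reported $s_k$, the profile would be $S_{J\cup\{k\}}$. By induction she would hold only goods $0$ and $k$, on which $s_k$ and $u_k$ agree. So this report would give her at least $w$ w.r.t.\ $u_k$. Hence her payoff at $S_J$ is at least $w/R>a$. Lemma \ref{exch}(iii) now proves the claim for $J$.

At $S_\emptyset$, buyer $1$ therefore holds good $1$ and at least $w-\eta$ of good $0$. Thus $R(a+\frac1m)\ge a+w-\eta$. Let $\eta\to0$ and then $a\to a^*$, so that $w\to Ra^*$. We get $R\ge ma^*$, which is the stated quadratic inequality.

Let $\phi=\frac{1+\sqrt5}2$. The convex function $z^2-(1-\frac1m)z-1$ is negative at $z=0$, and equals $\frac{1-\phi}m<0$ at $z=\phi-\frac1m$. Hence $R>\phi-\frac1m$.\qed
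\end{proof}

\subsection{The Two-Buyer Markets}
For two buyers the Fisher mechanism has ratio $3/2$, and here it can be improved. The Nash equilibrium payoffs of the linear two-buyer game form a curve, at whose end points one buyer imitates the other \cite{adsul}. The mechanism below gives each buyer at least the average of her payoffs at these end points. This is the midpoint principle from bargaining theory (see \cite{sobel}). The same ratio was obtained for envy-free cake cutting in \cite{bei}.

\begin{proposition}\label{two}
For two buyers with equal money and $n\ge3$, the optimal incentive ratio of a Pareto optimal and proportional mechanism is $4/3$. This holds for linear utilities, and for any larger set of utility functions.
\end{proposition}
\begin{proof}
The lower bound is Theorem \ref{linsym}. For the upper bound, scale the reports so that $u_1(\one)=u_2(\one)=1$. Let $\beta_i$ be the largest payoff of buyer $i$ over the allocations that give the other buyer at least $\frac12$. By concavity the equal split is such an allocation, so $\frac12\le\beta_i\le1$.

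The average of the two maximizing allocations gives each buyer $i$ at least $\frac12(\beta_i+\frac12)$. Among the allocations with this property, let the mechanism choose one maximizing the product of the payoffs. It is Pareto optimal and proportional, and buyer $i$ gets at least $\frac12(\beta_i+\frac12)\ge\frac34\beta_i$. Whatever she reports, the other buyer still gets at least $\frac12$. So her true payoff never exceeds $\beta_i$.\qed
\end{proof}

\section{Conclusion}\label{con}
For homogeneous concave utilities and equal money, the gain from misreporting in a Fisher market is essentially forced by efficiency and fairness. With enough goods, replacing the market by any other Pareto optimal mechanism that is proportional, envy-free or symmetric lowers the incentive ratio by at most $1/m$. A substantial improvement must give up efficiency or fairness, or restrict the utilities or the number of goods.

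Two technical questions remain. For linear utilities without symmetry, our bounds on the optimal ratio of Pareto optimal and proportional mechanisms tend to the golden ratio and to $2$. By Theorem \ref{linsym}, a mechanism that stays below $2$ by a constant would have to treat interchangeable buyers unequally. It would also be interesting to find the exact optimum for each $m\ge3$, and in particular to decide whether $2m/(m+1)$ can be attained.

\appendix
\section{Proofs}\label{app}
\noindent{\bf Proof of Corollary \ref{ces}}

\medskip
\noindent Fix $T$ and $\epsilon$ as in Lemma \ref{dev}. Inequality (\ref{main}) was derived from the allocations at $t+1$ profiles: the true profile, and the $t$ profiles in which one buyer $i\in T$ reports $s_i$. We used only their fairness, their $\delta$-efficiency, and the $t$ incentive inequalities that connect them.

Each utility in these profiles is a uniform limit on $[0,1]^n$ of members of $\mathbb D$. For CES utilities, keep the coefficients of $s_i$ and let $\rho\to1$. For $u_k$, use $(\sum_{j\in T\setminus\{k\}}x_j^\rho)^{1/\rho}$ and let $\rho\to-\infty$. For strictly increasing utilities, add $\gamma\sum_{j\in\mathcal G}x_j$ and let $\gamma\to0$.

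Apply the mechanism to the approximating profiles. Allocations form a compact set, so along a subsequence all $t+1$ allocations converge. The fairness and incentive conditions are weak inequalities, and they hold in the limit with the same $R$. The limits are also $\delta$-efficient. Indeed, a violation consists of $m$ strict inequalities, which would already hold far enough along the subsequence. Hence (\ref{main}) holds, and the rest of the proof of Theorem \ref{fair} is unchanged.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{exch}}

\medskip
\noindent Each of the goods $0,\dots,m$ has positive reported value for some buyer. By Pareto optimality it is allocated fully, and only to such buyers. Only buyer $1$ values good $1$, which proves (i).

For (ii), suppose $x_{k0}>0$ and $x_{kk}<1$. Another buyer $h$ holds some of good $k$, and values it at $(1-\eta)a$ per unit. For a small $\gamma>0$, let $h$ give $\gamma$ of good $k$ to buyer $k$, in return for $(1-\frac\eta2)a\gamma$ of good $0$. Both gain, which is a contradiction.

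For (iii), suppose $K=\{k\ge2\mid x_{kk}<1\}$ is non-empty, and let $k\in K$. By (ii), buyer $k$ holds none of good $0$. Her payoff exceeds $a$, so she holds some of a good $j\ge2$, $j\ne k$, which she values at $(1-\eta)a$ per unit. Then $j\in K$. Repeating this step, we find a cycle of buyers in $K$, each holding some of the good of the next. For a small $\gamma>0$, let each of them hand $\gamma$ of that good to the next buyer. Everyone on the cycle loses $(1-\eta)a\gamma$ and gains $a\gamma$, which contradicts Pareto optimality.\qed

\end{document}
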